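\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}

\title{On Optimal Polynomial-Time Approximation of\\ Submodular Gains with Exact Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study objectives $\Psi(f_1,\dots,f_k,g)$, where the gains $f_i$ are monotone submodular, the cost $g$ is additive and takes polynomially many values, and $\Psi$ is only assumed to be non-decreasing in the gains. Approximating all such objectives amounts to submodular maximization under exact equality constraints. We give a polynomial-time algorithm that meets the constraints exactly and achieves the optimal factor $1-1/e-\eps$ on every gain, provided each target exceeds the largest marginal gain by a logarithmic factor. It builds a long sequence of feasible sets and merges a few of them, found by the pigeonhole principle. For a single coverage function, such as an influence spread, a second polynomial-time algorithm achieves $1-1/e-\eps$ with no condition on the marginal gains. For a single arbitrary gain, again with no condition, we obtain $1-1/e-\eps$ in time $n^{O(\sqrt{\log n})}$ and $1/2-\eps$ in polynomial time. For these costs, our results answer both questions of \citet{perrault2021}: quasiconvexity of $\Psi$ can be dropped, and more than two functions can be combined.
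\end{abstract}

\section{Introduction}
Many selection problems weigh a gain with diminishing returns against a cost. Let $[n]\triangleq\{1,\dots,n\}$. For a set function $f:\cP([n])\to\R_+$, write $f(A\mid B)\triangleq f(A\cup B)-f(B)$, omitting braces around singletons. We call $f$ a \emph{gain} if it is monotone and submodular, that is, if $f(v\mid B)$ is non-negative and non-increasing in $B$. Gains are accessed through value queries.

The two usual ways to combine a gain $f$ with a cost $g$ are the ratio (RS) and the difference (DS). \citet{perrault2021} treat both at once. For a monotone submodular $g$ of curvature $c_g$, their greedy algorithm returns a set $S$ such that
\begin{equation}\label{eq:goal}
\forall S^*\subseteq[n],\qquad \Psi(f(S),g(S))\ \ge\ \Psi(\alpha f(S^*),g(S^*)),
\end{equation}
with $\alpha=1-e^{c_g-1}$, whenever $\Psi$ is quasiconvex and non-decreasing in its first variable. They ask how far the assumptions on $\Psi$ can be weakened, and whether more than two functions can be handled.

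\paragraph{General objectives and exact costs}
A \emph{cost} in this paper is a map $g(S)=\sum_{v\in S}a_v$, where the $a_v$ are given elements of a commutative monoid. Monoid operations and comparisons take unit time. We let $W\ge2$ bound the number of values of $g$. The main example is a vector of $d$ modular functions with integer weights in $[-\Delta,\Delta]$, for which we can take $W=(n\Delta+1)^d$. \emph{Polynomial time} means polynomial in $n$ and $W$, for fixed accuracy $\eps\in(0,1)$.

\begin{problem}[General objective]\label{pb:psi}
Given gains $f_1,\dots,f_k$, a cost $g$, and any $\Psi$ that is non-decreasing in its first $k$ variables, maximize $\Psi(f_1(S),\dots,f_k(S),g(S))$.
\end{problem}

\begin{problem}[Exact cost]\label{pb:exact}
Given a gain $f$, a cost $g$ and a value $b$ taken by $g$, maximize $f(S)$ subject to $g(S)=b$.
\end{problem}

\paragraph{Applications}
Problem~\ref{pb:psi} allows the objective to depend on the cost in an arbitrary, even discontinuous, way. In influence maximization \citep{kempe2003}, one can require that spending on two communities be equal, that a budget be spent in full, or that purchases come in whole lots. One can also use tariffs with thresholds, or sums of ratios $\sum_i f_i/g_i$. Problem~\ref{pb:exact} contains every binary integer program with a fixed number of constraints, polynomially bounded integer coefficients of either sign, and a monotone submodular objective. Taking the monoid operation to be a maximum or a union also covers some submodular costs of curvature $1$, such as set-up fees paid to $O(\log n)$ suppliers.

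\paragraph{Already known results}
The factor $1-1/e$ is the best possible already for $g(S)=|S|$ \citep{nemhauser1978,feige1998}. Up to $\eps$, it is attained under a fixed number of packing constraints \citep{sviridenko2004,kulik2013}, and for a fixed number of simultaneous gains \citep{chekuri2010}. Rounding methods for packing constraints restore feasibility by scaling down or discarding elements, which does not work for an equality.

The closest work is by \citet{mizrachi2019}. For mixed packing and covering constraints, they obtain $1-1/e-\eps$ in time $n^{\mathrm{poly}(1/\eps)}$ while violating the covering constraints by a factor $1-\eps$. Making this violation smaller than one unit takes exponential time, even for polynomially bounded weights. They also introduce a greedy dynamic program that keeps one set per cost vector, and obtain the factor $0.353$ for one packing and one covering constraint. A recent algorithm, exponential in the solution size, allows an exact cardinality together with several approximately satisfied knapsack constraints \citep{fpt2027}. Finally, Problem~\ref{pb:exact} can be written as submodular maximization over the paths of a layered graph \citep{chekuri2005,rohwedder2026}, where recursive greedy gives a logarithmic factor in quasi-polynomial time. We know of no earlier polynomial-time algorithm with factor $1-1/e-\eps$ under even one general equality constraint, whether for coverage functions or for small marginal gains.

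\paragraph{Contributions}
Section~\ref{sec:general} relates the two problems and describes the dynamic program used throughout. Section~\ref{sec:merge} contains our main result, Theorem~\ref{thm:main}, and Section~\ref{sec:large} gives polynomial-time algorithms that allow large marginal gains. For $W=n^{O(1)}$, the guarantees are as follows. In every case the cost is met exactly.
\begin{center}
\begin{tabular}{llll}
\hline
Gains & Factor & Time & \\
\hline
several, marginals $\le$ target$/O_\eps(\log(kn))$ & $1-1/e-\eps$ & polynomial & Theorem~\ref{thm:main}\\
one, arbitrary & $1-1/e-\eps$ & $n^{O_\eps(\sqrt{\log n})}$ & Theorem~\ref{thm:tradeoff}\\
one, coverage & $1-1/e-\eps$ & polynomial & Theorem~\ref{thm:cover}\\
one, arbitrary & $1/2-\eps$ & polynomial & Proposition~\ref{prop:half}\\
\hline
\end{tabular}
\end{center}
The first three factors are optimal up to $\eps$. Moreover, without assumptions on $\Psi$, additivity of $g$ cannot be replaced by small curvature (Appendix~\ref{app:opt}). We do not settle whether $1-1/e-\eps$ is achievable in polynomial time for every gain.

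\section{Approximability of general objectives}\label{sec:general}
When $\Psi$ is arbitrary, the only way to secure \eqref{eq:goal} is to reproduce the cost of $S^*$.

\begin{prop}\label{prop:eq}
An $\alpha$-approximation for Problem~\ref{pb:exact} yields \eqref{eq:goal}, for every $\Psi$ non-decreasing in its first variable, with at most $W$ calls. Conversely, an algorithm achieving \eqref{eq:goal} for all such $\Psi$ is an $\alpha$-approximation for Problem~\ref{pb:exact}.
\end{prop}

For the first claim, solve Problem~\ref{pb:exact} for every $b$ and keep the best set according to $\Psi$. For the second, let $\Psi(u,c)$ be $u$ if $c=b$, and $-1$ otherwise. The first reduction preserves success probabilities, since only the call for a maximizer of the right-hand side of \eqref{eq:goal} matters. As in \citet{perrault2021}, $\Psi$ is used only in the last step.

Our basic tool is Algorithm~\ref{alg:table}. Like the dynamic program of \citet{mizrachi2019}, it stores one set per cost. It scans each element once, in a random order. We write $\cT[c]$ for the set of cost $c$ in a table $\cT$.

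\begin{algorithm}[ht]
\caption{\textsc{Table}$(B,\sigma)$}\label{alg:table}
\begin{algorithmic}
\STATE \textbf{Input}: $B\subseteq[n]$, set functions $\sigma_1,\sigma_2,\dots$ (the scores).
\STATE Draw a uniformly random order $v_1,\dots,v_{|B|}$ of $B$, and set $\cT_0\leftarrow\{\emptyset\}$.
\FOR{$j=1,\dots,|B|$}
\STATE Form the sets $X$ and $X\cup\{v_j\}$ for all $X\in\cT_{j-1}$.
\STATE For each cost that occurs, put in $\cT_j$ the set maximizing $\sigma_j$ (ties broken lexicographically).
\ENDFOR
\STATE \textbf{Output}: $\cT_{|B|}$.
\end{algorithmic}
\end{algorithm}

Fix any $S^*$, and follow the entries $X_j\triangleq\cT_j[g(S^*\cap\{v_1,\dots,v_j\})]$. The set $X_j$ depends only on $v_1,\dots,v_j$. Since $X_j\cup(S^*\cap\{v_{j+1}\})$ competes for the next entry,
\begin{equation}\label{eq:table}
\sigma_{j+1}(X_{j+1})\ \ge\ \sigma_{j+1}\big(X_j\cup(S^*\cap\{v_{j+1}\})\big).
\end{equation}
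The sets $X_j$ need not be nested. We only use \eqref{eq:table} and the randomness of $v_{j+1}$.

\section{Exact costs through merging}\label{sec:merge}
The continuous greedy method \citep{calinescu2011} finds feasible sets $S_1,\dots,S_L$, each a good direction of improvement for the average of the previous ones. This average can be rounded by drawing a uniform coloring $\chi:[n]\to[L]$ and taking the elements of color $\ell$ from $S_\ell$, as in \citet{streeter2009}. The result usually has the wrong cost. It has the right cost if all $L$ sets share the same \emph{signature}
\[
\big(g(S\cap\chi^{-1}(1)),\dots,g(S\cap\chi^{-1}(L))\big).
\]
If we imposed a signature in advance, the sets would depend on $\chi$, and the rounding would no longer be random for them. We therefore draw $\chi$ last. We first build $LW^L$ feasible sets, each a good direction for \emph{every} short subsequence of its predecessors. Whatever $\chi$ is, some $L$ of them share a signature, and these $L$ sets form a run of continuous greedy.

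To make this precise, set
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{21},\quad L=\Big\lceil\frac{2}{\eta^2}\Big\rceil,\quad N=LW^L,\quad M=kN^L,\quad K=\frac{2\ln M}{\eta^4},\quad \mu=\frac1K,
\end{equation}
so that $K=O(\eps^{-8}\log(kW))$. For $x\in[0,1]^n$, let $Y_x$ contain each $v$ independently with probability $x_v$. The multilinear extension of a gain $\phi$ is $F_\phi(x)\triangleq\E\phi(Y_x)$.

A \emph{test} is a triple $\tau=(\phi,x,\gamma)$, where $\phi$ is a gain with marginals at most $\mu$, $x\in[0,1-1/L]^n$, and $\gamma=\gamma_\tau\in[0,1]$. Define
\[
h_\tau(X)\triangleq L\big(F_\phi(x+\one_X/L)-F_\phi(x)\big).
\]
The test is \emph{valid} for $S^*$ if $\gamma\le\E\phi(S^*\mid Y_x)$. A set $S$ \emph{passes} it if $h_\tau(S)\ge\gamma-15\eta$.

\begin{lem}\label{lem:tests}
Suppose we are given $g(S^*)$, fewer than $M$ tests that are valid for $S^*$, and access to fixed estimates of all $h_\tau(X)$ and $\gamma_\tau$, accurate to within $\eta/(4n)$. With $q$ calls to \textsc{Table}, we can find a set of cost $g(S^*)$ that passes all the tests with probability at least $1-2^{-q}$.
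\end{lem}

Lemma~\ref{lem:tests} is proved in Appendix~\ref{app:tests}. It uses a soft maximum as the score, following the analysis of random-order online packing by \citet{agrawal2015} and \citet{gupta2016}. The full method is Algorithm~\ref{alg:merge}.

\begin{algorithm}[ht]
\caption{\textsc{Merge}}\label{alg:merge}
\begin{algorithmic}
\STATE \textbf{Input}: gains $f_i$ and targets $\theta_i>0$ for $i\in[k]$, cost $g$, value $b$, accuracy $\eps$.
\STATE $\phi_i\leftarrow\min\{1,f_i/\theta_i\}$ for $i\in[k]$.
\FOR{$r=1,\dots,N$}
\STATE For all $i\in[k]$, $0\le\ell<L$ and $r_1<\dots<r_\ell<r$, form the test $(\phi_i,x,1-F_{\phi_i}(x))$ with $x=(\one_{S_{r_1}}+\dots+\one_{S_{r_\ell}})/L$.
\STATE Obtain $S_r$ of cost $b$ from Lemma~\ref{lem:tests}, with $q=\lceil\log_2(10N)\rceil$.
\ENDFOR
\STATE Draw a uniform $\chi:[n]\to[L]$, and find $r_1<\dots<r_L$ whose sets share a signature.
\STATE \textbf{Output}: $S=\bigcup_{\ell\in[L]}\big(S_{r_\ell}\cap\chi^{-1}(\ell)\big)$.
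\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\mu_i\triangleq\max_v f_i(v\mid\emptyset)$. Assume that some $S^*$ satisfies $g(S^*)=b$ and $f_i(S^*)\ge\theta_i\ge K\mu_i$ for all $i\in[k]$. Algorithm~\ref{alg:merge} runs in time $(nk)^{O(1)}W^{O(\eps^{-4})}$, and with probability at least $2/3$ its output satisfies
\[
g(S)=b\qquad\text{and}\qquad f_i(S)\ge(1-1/e-\eps)\,\theta_i\quad\text{for all } i\in[k].
\]
\end{thm}

The number of gains in Theorem~\ref{thm:main} may be polynomial. When it is fixed, the targets can be enumerated, which gives a guarantee on every instance of Problem~\ref{pb:psi}.

\begin{cor}\label{cor:psi}
For fixed $k$, a polynomial-time algorithm for Problem~\ref{pb:psi} outputs, with probability at least $2/3$, a set $S$ such that for all $S^*\subseteq[n]$,
\[
\Psi(f_1(S),\dots,f_k(S),g(S))\ \ge\ \Psi(u_1,\dots,u_k,g(S^*)),
\]
where $u_i=\max\{0,\ (1-1/e-\eps)f_i(S^*)-K\mu_i\}$.
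\end{cor}

Both statements are proved in Appendix~\ref{app:main}.

\paragraph{Elements of large value}
Only $O_\eps(\log W)$ elements of $S^*$ can each contribute more than a fraction $1/K$ of its value. Guessing them would take time $n^{O_\eps(\log W)}$. It is cheaper to spread them over $T$ cells, guess one cost per cell, and search each cell separately. Appendix~\ref{app:tradeoff} combines this idea with merging.

\begin{thm}\label{thm:tradeoff}
For every gain and every integer $T\ge1$, Problem~\ref{pb:exact} can be approximated within $1-1/e-\eps$, with probability at least $2/3$, in time
\[
n^{O_\eps(1+(\log W)/T)}\;W^{O_\eps(T)}.
\]
For suitable $T$, this is $n^{O_\eps(\sqrt{\log n})}$ when $W=n^{O(1)}$, and polynomial in $n$ when $W=2^{O(\sqrt{\log n})}$.
\end{thm}

\section{Exact costs through random blocks}\label{sec:large}
We now give polynomial-time algorithms with no condition on the marginal gains. They rest on the fact that \textsc{Table} collects almost a proportional share of the optimum from a small random block. A \emph{$\delta$-sample} of a set $R$ contains each element of $R$ independently with probability $\delta$.

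\begin{lem}\label{lem:block}
Let $h$ be a gain with $h(\emptyset)=0$, let $R,S^*\subseteq[n]$, and let $B$ be a $\delta$-sample of $R$. Let $X=\textsc{Table}(B,h)[g(S^*\cap B)]$, where all scores equal $h$. Then
\[
\E h(X)\ge\delta(1-\delta)\,h(S^*\cap R).
\]
\end{lem}

Filling a constant number of disjoint blocks greedily gives the following. Both statements are proved in Appendix~\ref{app:block}.

\begin{prop}\label{prop:half}
For every gain, Problem~\ref{pb:exact} can be approximated within $1/2-\eps$, with probability at least $2/3$, in time $n^{O(1)}W^{O(\eps^{-2})}$.
\end{prop}

\paragraph{Coverage functions}
A gain is a \emph{coverage function} if $f(S)=\sum_p w_p\,\mathbb{I}\{S\cap C_p\ne\emptyset\}$ for some sets $C_p\subseteq[n]$ and weights $w_p\ge0$. There may be exponentially many points $p$, since we use only value queries. The class contains facility location objectives, square roots of non-negative modular functions, and the influence spreads used by \citet{perrault2021}.

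If the blocks were independent, Lemma~\ref{lem:block} would give the factor $1-1/e$, but their costs would not add up to $b$. Algorithm~\ref{alg:cover} uses independent blocks only to learn scores $h_1,\dots,h_T$. It then applies these scores to the blocks of a random partition. The next inequality shows that little is lost in this second step.

\begin{lem}\label{lem:bl}
Let $T\ge3$ and $\kappa=1+2/(\ln T-1)$. Let $B_1,\dots,B_T$ be the color classes of a uniform coloring $[n]\to[T]$. For all functions $\varphi_t:\cP([n])\to\R_+$,
\[
\E\prod_{t=1}^T\varphi_t(B_t)\ \le\ \prod_{t=1}^T\big(\E\,\varphi_t(B_t)^\kappa\big)^{1/\kappa}.
\]
\end{lem}

This is an inequality of Brascamp--Lieb type; see \citet{carlen2006} for an analogue on permutations. Our proof uses the entropy duality of \citet{carlen2009}. What matters here is that $\kappa\to1$ as $T$ grows, uniformly in $n$.

\begin{algorithm}[ht]
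\caption{\textsc{Coverage}}\label{alg:cover}
\begin{algorithmic}
\STATE \textbf{Input}: $f,g,b,\eps$. Set $T=\lceil e^{1+8/\eps}\rceil$ and $J=T^5$.
\STATE Draw independent $(1/T)$-samples $B_{t,j}$ of $[n]$, for $t\in[T]$ and $j\in[J]$.
\STATE Draw the classes $B_1,\dots,B_T$ of an independent uniform coloring.
\FOR{all choices of values $c_{t,j}$ and $c_t$ of $g$ (skip a choice if an entry is missing)}
\FOR{$t=1,\dots,T$}
\STATE $h_t(\cdot)\leftarrow$ the average of $f(\cdot\mid X_{1,j_1}\cup\dots\cup X_{t-1,j_{t-1}})$ over $(j_1,\dots,j_{t-1})\in[J]^{t-1}$.
\STATE $X_{t,j}\leftarrow\textsc{Table}(B_{t,j},h_t)[c_{t,j}]$ for $j\in[J]$.
\ENDFOR
\STATE Record $S=\bigcup_t\textsc{Table}(B_t,h_t)[c_t]$.
\ENDFOR
\STATE \textbf{Output}: the best recorded set of cost $b$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cover}
If $f$ is a coverage function, the best of $\lceil3/\eps\rceil$ runs of Algorithm~\ref{alg:cover} is a $(1-1/e-\eps)$-approximation for Problem~\ref{pb:exact} with probability at least $2/3$. The running time is $n^{O(1)}W^{\exp(O(1/\eps))}$.
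\end{thm}

Lemma~\ref{lem:bl} and Theorem~\ref{thm:cover} are proved in Appendix~\ref{app:cover}. By Proposition~\ref{prop:eq}, influence maximization with polynomially bounded integer costs thus satisfies \eqref{eq:goal} with $\alpha=1-1/e-\eps$, however the objective depends on the cost.

\section{Conclusion}
For additive costs with polynomially many values, the factor $1-1/e$ known for RS and DS extends, up to $\eps$, to every objective that is non-decreasing in the gains. Polynomial time suffices when the marginal gains are small or the gain is a coverage function. The case left open is a general gain whose optimum draws much of its value from an unbounded but at most logarithmic number of elements. There, we have the factor $1/2-\eps$ in polynomial time and the optimal factor in time $n^{O(\sqrt{\log n})}$. Our exponents are also far too large for practical use, and it would be interesting to know whether a running time polynomial in $n$, $W$ and $1/\eps$ is possible.

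\begin{thebibliography}{99}
\bibitem[Agrawal and Devanur(2015)]{agrawal2015}
S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. In \emph{SODA}, 2015.

\bibitem[arXiv:2612.42921(2027)]{fpt2027}
A $(1-1/e-\eps)$ FPT approximation for submodular maximization over matroid intersections, and applications. Preprint, arXiv:2612.42921, 2027.

\bibitem[Calinescu et~al.(2011)]{calinescu2011}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Carlen and Cordero-Erausquin(2009)]{carlen2009}
E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.

\bibitem[Carlen et~al.(2006)]{carlen2006}
E.~Carlen, E.~H. Lieb, and M.~Loss. An inequality of Hadamard type for permanents. \emph{Methods Appl. Anal.}, 13(1), 2006.

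\bibitem[Chekuri and P\'al(2005)]{chekuri2005}
C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.

\bibitem[Chekuri et~al.(2010)]{chekuri2010}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010. See also arXiv:0909.4348.

\bibitem[Feige(1998)]{feige1998}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[Fisher et~al.(1978)]{fisher1978}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Math. Programming Study}, 8, 1978.

\bibitem[Fujishige(2005)]{fujishige2005}
S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem[Gupta and Molinaro(2016)]{gupta2016}
A.~Gupta and M.~Molinaro. How the experts algorithm can help solve LPs online. \emph{Math. Oper. Res.}, 41(4), 2016.

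\bibitem[Kempe et~al.(2003)]{kempe2003}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem[Kulik et~al.(2013)]{kulik2013}
A.~Kulik, H.~Shachnai, and T.~Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. \emph{Math. Oper. Res.}, 38(4), 2013.

\bibitem[Mizrachi et~al.(2019)]{mizrachi2019}
E.~Mizrachi, R.~Schwartz, J.~Spoerhase, and S.~Uniyal. A tight approximation for submodular maximization with mixed packing and covering constraints. In \emph{ICALP}, 2019. arXiv:1804.10947.

\bibitem[Nemhauser and Wolsey(1978)]{nemhauser1978}
G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.

\bibitem[Perrault et~al.(2021)]{perrault2021}
P.~Perrault, J.~Healey, Z.~Wen, and M.~Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.

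\bibitem[Rohwedder and Zenklusen(2026)]{rohwedder2026}
L.~Rohwedder and R.~Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

\bibitem[Streeter et~al.(2009)]{streeter2009}
M.~Streeter, D.~Golovin, and A.~Krause. Online learning of assignments. In \emph{NIPS}, 2009.

\bibitem[Sviridenko(2004)]{sviridenko2004}
M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.}, 32(1), 2004.

\bibitem[Vondr\'ak(2010)]{vondrak2010}
J.~Vondr\'ak. A note on concentration of submodular functions. arXiv:1005.2791, 2010.
\end{thebibliography}

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}
We use the following standard consequence of submodularity here and in later appendices. For a gain $h$ with $h(\emptyset)=0$, define the \emph{credits} of $S^*$ by $z_v=h(v\mid S^*\cap[v-1])$ for $v\in S^*$, and $z_v=0$ otherwise. Writing $z(A)=\sum_{v\in A}z_v$, we have
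\begin{equation}\label{eq:credit}
z([n])=h(S^*)\qquad\text{and}\qquad z(A)\le h(S^*\cap A)\quad\text{for all }A.
\end{equation}
In particular, if a random set $A$ contains each element of $S^*$ with probability $\pi$, then $\E h(S^*\cap A)\ge\pi h(S^*)$.

\begin{proof}
\emph{One test.} Fix $\tau=(\phi,x,\gamma)$. Take the credits of $S^*$ for the gain $\E\phi(\cdot\mid Y_x)$. By validity, they can be scaled down to a vector $z_\tau\in[0,\mu]^n$ with $z_\tau([n])=\gamma_\tau$. In particular, $\gamma_\tau/n\le\mu$.

Let $X$ and $A$ be disjoint, and let $y=x+\one_X/L$. For $v\in A$, multilinearity gives $h_\tau(v\mid X)=\partial_vF_\phi(y)$. This number lies in $[0,\mu]$ and is at least $\E\phi(v\mid Y_y)$. Coupling $Y_x\subseteq Y_y$, we obtain
\begin{align}
\sum_{v\in S^*\cap A}h_\tau(v\mid X)
&\ \ge\ \E\phi\big((S^*\cap A)\cup Y_y\big)-F_\phi(y)\nonumber\\
&\ \ge\ \E\phi(S^*\cap A\mid Y_x)-\frac{h_\tau(X)}L
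\ \ge\ z_\tau(A)-\frac{h_\tau(X)}L.\label{eq:drift}
\end{align}

\emph{The score.} Add a dummy test with $h_\tau=0$, $\gamma_\tau=0$ and $z_\tau=0$. There are now at most $M$ tests. Let $\lambda=(\ln M)/\eta$, so that $\lambda\mu\le\eta$, and define
\[
d_{\tau,j}(X)=\frac jn\gamma_\tau-h_\tau(X),\qquad
\Phi_j(X)=\frac1\lambda\ln\sum_\tau e^{\lambda d_{\tau,j}(X)}.
\]
Then $\Phi_j\ge0$ and $\Phi_0(\emptyset)\le\eta$. The estimates give functions $\widehat\Phi_j$ within $\eta/(2n)$ of $\Phi_j$. Run \textsc{Table} on $[n]$ with scores $-\widehat\Phi_j$. With $X_j$ as in \eqref{eq:table} and $X'_j=X_j\cup(S^*\cap\{v_{j+1}\})$, we have
\begin{equation}\label{eq:err}
\Phi_{j+1}(X_{j+1})\le\Phi_{j+1}(X'_j)+\eta/n.
\end{equation}

\emph{One step.} Condition on $v_1,\dots,v_j$, and let $A$ be the set of the $n-j$ remaining elements. Let $p$ be the probability vector with $p_\tau\propto e^{\lambda d_{\tau,j}(X_j)}$. Its entropy is at most $\ln M$, so $\sum_\tau p_\tau d_{\tau,j}(X_j)\ge\Phi_j(X_j)-\eta\ge-\eta$. Hence
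\begin{equation}\label{eq:hbound}
\sum_\tau p_\tau h_\tau(X_j)\le2.
\end{equation}
Let $\beta_\tau=h_\tau(X'_j)-h_\tau(X_j)\in[0,\mu]$ and $D_\tau=\gamma_\tau/n-\beta_\tau$. Then $|\lambda D_\tau|\le1$ and $D_\tau^2\le\mu(\gamma_\tau/n+\beta_\tau)$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\Phi_{j+1}(X'_j)-\Phi_j(X_j)=\frac1\lambda\ln\sum_\tau p_\tau e^{\lambda D_\tau}
\le\sum_\tau p_\tau\Big((1+\eta)\frac{\gamma_\tau}n-(1-\eta)\beta_\tau\Big).
\]
Put $\rho_j=\max_\tau\big(|A|\gamma_\tau/n-z_\tau(A)\big)\ge0$. As $v_{j+1}$ is uniform in $A$, \eqref{eq:drift} shows that the conditional mean of $\beta_\tau$ is at least $\gamma_\tau/n-(\rho_j+h_\tau(X_j)/L)/|A|$. With \eqref{eq:hbound}, this gives
\begin{equation}\label{eq:step}
\E\big[\Phi_{j+1}(X'_j)-\Phi_j(X_j)\big]\le\frac{2\eta}n+\frac{\E\rho_j+2/L}{n-j}.
\end{equation}
The set $A$ is uniform among sets of its size. For $s>0$, Maclaurin's inequality gives
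\[
\E e^{-sz_\tau(A)}\le\Big(\frac1n\sum_v e^{-sz_{\tau,v}}\Big)^{|A|}
\le\exp\Big(-s\frac{|A|}n\gamma_\tau+\frac{s^2\mu}2\Big).
\]
Thus $\E\rho_j\le(\ln M)/s+s\mu/2$, and the best $s$ yields $\E\rho_j\le\sqrt{2\mu\ln M}=\eta^2$.

\emph{Summation.} When $n-j>\eta n$, the bound \eqref{eq:step} is at most $4\eta/n$. There are at most $\eta n$ other steps, and in each of them $\Phi_{j+1}(X'_j)-\Phi_j(X_j)\le1/n$. Adding the initial value and the errors in \eqref{eq:err}, we get
\[
\E\Phi_n(X_n)\le4\eta+\eta+\eta+\eta=7\eta.
\]
The set $X_n$ is the entry of cost $g(S^*)$, and $\Phi_n(X_n)\le14\eta$ with probability at least $1/2$. Among $q$ independent runs, keep the entry $S$ minimizing $\widehat\Phi_n$. With probability at least $1-2^{-q}$, we have $\max_\tau(\gamma_\tau-h_\tau(S))\le\Phi_n(S)\le15\eta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:psi}}\label{app:main}
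We use the lower tail bound for submodular functions \citep{chekuri2010,vondrak2010}. If $\phi$ is a gain with marginals at most $\mu$, then for $s>0$,
\[
\PP[\phi(Y_x)\le(1-s)F_\phi(x)]\le e^{-s^2F_\phi(x)/(2\mu)}.
\]
If moreover $\phi\le1$, the parameters \eqref{eq:param} give
\begin{equation}\label{eq:conc}
\PP[\phi(Y_x)<F_\phi(x)-\eta]\le e^{-\eta^2/(2\mu)}=M^{-1/\eta^2}\le\frac1{10M}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\phi_i$ is a gain with values in $[0,1]$ and marginals at most $\mu$, and $\phi_i(S^*)=1$. All tests formed by the algorithm are therefore valid for $S^*$.

The extensions $F_{\phi_i}$ are needed only on the grid $\{0,1/L,\dots,1\}^n$. At the start, draw independent uniform vectors $\xi\in[0,1]^n$, and estimate $F_{\phi_i}(x)$ by the average of $\phi_i(\{v:\xi_v<x_v\})$. Let $\zeta=\eta/(8nL)$. By Hoeffding's inequality and a union bound, $O(\zeta^{-2}(n\log L+\log k))$ vectors make all estimates on the grid accurate to within $\zeta$, with probability at least $9/10$. This is the accuracy required by Lemma~\ref{lem:tests}. Except with a further probability $1/10$, every $S_r$ then passes all its tests. Condition on such an outcome.

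Consider \emph{any} $r_1<\dots<r_L$, and let $x_\ell=(\one_{S_{r_1}}+\dots+\one_{S_{r_\ell}})/L$. Since $S_{r_{\ell+1}}$ passes the tests at $x_\ell$,
\[
F_{\phi_i}(x_{\ell+1})-F_{\phi_i}(x_\ell)\ge\frac1L\big(1-15\eta-F_{\phi_i}(x_\ell)\big).
\]
It follows that $F_{\phi_i}(x_L)\ge(1-15\eta)(1-(1-1/L)^L)\ge1-1/e-15\eta$.

The coloring $\chi$ is independent of $S_1,\dots,S_N$. For each fixed sequence of indices, the set $\bigcup_\ell(S_{r_\ell}\cap\chi^{-1}(\ell))$ is therefore distributed as $Y_{x_L}$. Apply \eqref{eq:conc} to the at most $M$ pairs formed by a gain and a sequence. With probability at least $9/10$, \emph{all} these sets have $\phi_i\ge1-1/e-16\eta$ for every $i$. This includes the set selected by the algorithm.

There are at most $W^L$ signatures, so $L$ of the $N$ indices share one. For these indices,
\[
g(S)=\sum_\ell g\big(S_{r_\ell}\cap\chi^{-1}(\ell)\big)=\sum_\ell g\big(S_{r_1}\cap\chi^{-1}(\ell)\big)=g(S_{r_1})=b.
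\]
The total failure probability is at most $3/10$. The algorithm builds $O(N\log N)$ tables. Each needs $O(nW)$ score evaluations, and each score involves at most $M$ tests. Since $N^L=W^{O(\eps^{-4})}$, the running time follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psi}]
Ignore the constant gains. Enumerate $b$ and all targets $\theta_i\in f_i(\emptyset)+\mu_i\{0,\dots,n\}$. For each choice, run Algorithm~\ref{alg:merge} on the gains with $\theta_i\ge K\mu_i$, or take any set of cost $b$ if there are none. Return the best set according to $\Psi$.

Let $S^*$ maximize the right-hand side of the claimed inequality. One of the choices has $b=g(S^*)$ and $f_i(S^*)-\mu_i\le\theta_i\le f_i(S^*)$ for all $i$. For a retained gain, Theorem~\ref{thm:main} gives a value of at least $u_i$. For a discarded gain, $f_i(S^*)\le(K+1)\mu_i$, so $u_i=0$ because $K\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
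\begin{proof}
Use the parameters \eqref{eq:param} with $k=1$, and let $S^*$ be optimal. We may subtract $f(\emptyset)$ and assume $f(S^*)>0$. Guess $\theta\in[(1-\eta)f(S^*),f(S^*)]$ among the numbers $f(\{v\})(1-\eta)^{-j}$ with $v\in[n]$ and $0\le j\le(\ln n)/\eta$. Replace $f$ by $\min\{1,f/\theta\}$. Let $z$ be the credits of $S^*$, which sum to $1$, and let $\Lambda=\{v:z_v>\mu\}$. Then $|\Lambda|\le K$.

\emph{Isolating the large elements.} Let $U$ be an $\eta$-sample of $[n]$, and split it into $U_1,\dots,U_T$ by a uniform coloring. With $s=\lceil K/T\rceil$, consider the event
\[
\Lambda\subseteq U,\qquad z(U\setminus\Lambda)\le2\eta,\qquad |\Lambda\cap U_t|\le s\ \text{ for all }t.
\]
The first condition has probability at least $\eta^K$. The second is independent of the other two, and has probability at least $1/2$ by Markov's inequality. Given the first, the third has probability at least $2^{-K-T}$, because there are at most $2^{K+T}$ vectors of counts and a balanced one is the most likely. We repeat the whole procedure $O(\eta^{-K}2^{K+T})=W^{O_\eps(T)}$ times, and analyze a repetition in which this event occurs.

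Let $S^\circ=S^*\setminus U$. Guess $g(S^\circ)$ and all $b_t=g(S^*\cap U_t)$. Let $\cH_t$ be the family of sets of size at most $s$ that are contained in a subset of $U_t$ of cost $b_t$. Membership is decided by dynamic programming, and $\Lambda\cap U_t\in\cH_t$. Define
\[
\tilde f(X)=\min_{D\subseteq X\setminus U}\big\{f(X\setminus D)+\mu|D|\big\}.
\]
This is the convolution of $f$ with the modular function of weights $\mu$ outside $U$ and $1$ on $U$. Such a convolution is monotone and submodular, and can be evaluated in polynomial time by submodular minimization \citep{fujishige2005}. We have $\tilde f\le f\le1$, and the marginals of $\tilde f$ outside $U$ are at most $\mu$. Since $z_v\le\mu$ outside $U$, \eqref{eq:credit} gives
\begin{equation}\label{eq:ftilde}
\tilde f(\Lambda\cup S^\circ)\ge z(\Lambda\cup S^\circ)\ge1-2\eta.
\end{equation}

\emph{Configurations.} A configuration $C$ consists of a grid point $x\in\{0,1/L,\dots,1\}^{[n]\setminus U}$ and sets $H_{\ell,t}\in\cH_t$ for $\ell\in[L]$, $t\in[T]$. Let $Z=\bigcup_tH_{\omega_t,t}$, where the $\omega_t$ are uniform in $[L]$ and independent of each other and of $Y_x$. The random set of $C$ is $Y=Y_x\cup Z$, and its value is $\val(C)=\E\tilde f(Y)$. There are at most $(L+1)^n2^{nL}$ configurations. As in Appendix~\ref{app:main}, a polynomial sample estimates all their values to within $\eta/(12nLT)$, with probability at least $9/10$.

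We build sets $S_1,\dots,S_N\subseteq[n]\setminus U$ of cost $g(S^\circ)$, and attach a configuration to each increasing sequence of at most $L$ indices. The empty sequence has $x=0$ and all $H_{\ell,t}=\emptyset$. Let $C$ be attached to a sequence of length $\ell<L$. For $t=1,\dots,T$ in turn, choose $H_{\ell+1,t}\in\cH_t$ to maximize the estimated value, and call the result $C^+$. Appending an index $r$ to the sequence gives the configuration $C^+$ with $\one_{S_r}/L$ added to $x$.

Let $Y^+=Y_x\cup Z^+$ be the random set of $C^+$, and let $\beta=L(\val(C^+)-\val(C))\ge0$. At step $t$, let $Y'\subseteq Y^+$ be the current random set. Choosing $\Lambda\cap U_t$ would increase the value by
\[
\frac1L\,\E\tilde f(\Lambda\cap U_t\mid Y'\setminus U_t)\ \ge\ \frac1L\,\E\tilde f(\Lambda\cap U_t\mid Y^+).
\]
Summing over $t$ and accounting for the estimates gives $\beta\ge\E\tilde f(\Lambda\mid Y^+)-\eta$. By subadditivity and \eqref{eq:ftilde},
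\[
\E\tilde f(S^\circ\mid Y^+)\ \ge\ \gamma\triangleq\max\{0,\ 1-3\eta-\val(C^+)-\beta\}.
\]
So, with $\phi(X)=\E\tilde f(X\cup Z^+)$, the triple $(\phi,x,\gamma)$ is a test on $[n]\setminus U$ that is valid for $S^\circ$. We choose $S_r$ by Lemma~\ref{lem:tests}, with $q=\lceil\log_2(10N)\rceil$, using the tests of all sequences of fewer than $L$ earlier indices. (If $U=[n]$, the empty set passes them.)

\emph{Merging.} Suppose all tests are passed. Along any increasing sequence of length $L$, the successive values $V_0=0,V_1,\dots,V_L$ satisfy
\[
L(V_{\ell+1}-V_\ell)\ge\beta+\gamma-15\eta\ge1-18\eta-V_{\ell+1}.
\]
Hence $V_L\ge(1-18\eta)(1-(1+1/L)^{-L})\ge1-1/e-19\eta$.

Now draw $\chi$ and merge $L$ sets with a common signature. Apply \eqref{eq:conc} to the function $X\mapsto\E\tilde f(X\cup Z)$ of each sequence, and take a union bound. With probability at least $9/10$, the merged set $X$, which has cost $g(S^\circ)$, satisfies $\E_Z\tilde f(X\cup Z)\ge1-1/e-20\eta$. Take the best of the $L^T$ choices of $(\omega_t)$, and extend each $H_{\omega_t,t}$ to a subset of $U_t$ of cost $b_t$. Together with $X$, these form a set of cost $b$. For the original gain, its value is at least
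\[
(1-1/e-20\eta)\theta\ge(1-1/e-\eps)f(S^*).
\]
The algorithm returns the best set of cost $b$ over all guesses and repetitions. There are $W^{T+1}$ guesses of costs and $|\cH_t|\le(n+1)^s$, which gives the running time. For the last two claims, take $T=\lceil\sqrt{\log W}\rceil$ and $T=\lceil\log W\rceil$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:block} and Proposition~\ref{prop:half}}\label{app:block}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $m=|R|$, which we may assume positive, and let $H=h(S^*\cap R)$. Run \textsc{Table} on all of $R$, and let $y_j=\E h(X_j)$. If $A$ is the part of $R$ not scanned after $j$ steps, then $\sum_{v\in S^*\cap A}h(v\mid X_j)\ge h(S^*\cap A)-h(X_j)$. By \eqref{eq:credit}, $\E h(S^*\cap A)\ge(m-j)H/m$. So \eqref{eq:table} gives
\[
y_{j+1}\ge\frac{m-j-1}{m-j}\,y_j+\frac Hm .
\]
By induction, $y_j\ge j(m-j+1)H/m^2$. Indeed, $y_0=0$, and
\[
\frac{m-j-1}{m-j}\,j(m-j+1)+m=j(m-j)-\frac j{m-j}+m\ge(j+1)(m-j).
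\]
A randomly ordered $\delta$-sample is distributed as a prefix of a random order of $R$, whose length $j$ is an independent $\mathrm{Binomial}(m,\delta)$ variable. The lemma follows from
\[
\E[j(m-j+1)]=m(m-1)\delta(1-\delta)+m\delta\ge m^2\delta(1-\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
We adapt the exchange argument of \citet{fisher1978}. Assume $f(\emptyset)=0$, let $S^*$ be optimal, and set $T=\lceil\eps^{-2}\rceil$. Start from $R_0=[n]$ and $A_0=\emptyset$. For $t\in[T]$, let $B_t$ be an $\eps$-sample of $R_{t-1}$, and let
\[
R_t=R_{t-1}\setminus B_t,\qquad
A_t=A_{t-1}\cup\textsc{Table}\big(B_t,f(\cdot\mid A_{t-1})\big)[g(S^*\cap B_t)].
\]
Obtain $S$ by adding to $A_T$ any subset of $R_T$ of cost $g(S^*\cap R_T)$. Then $g(S)=b$. The algorithm enumerates the $T+1$ unknown costs and keeps the best set of cost $b$.

The quantities $u_t=f(S^*\cap R_{t-1}\mid A_{t-1})$ are non-increasing in $t$. Let $\Sigma=\sum_{t\le T}\E u_t$. Lemma~\ref{lem:block} gives $\E f(A_T)\ge\eps(1-\eps)\Sigma$. By \eqref{eq:credit}, step $t$ decreases $f(A_t\cup(S^*\cap R_t))$ by at most $\eps u_t$ in conditional expectation. Therefore
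\[
f(S^*)\le\E f(A_T)+\E u_{T+1}+\eps\Sigma\le\E f(A_T)+(\eps^2+\eps)\Sigma\le\frac2{1-\eps}\,\E f(S).
\]
Since $f(S)\le f(S^*)$, we have $f(S)\ge(1/2-\eps)f(S^*)$ with probability at least $\eps/2$. Repeating $\lceil3/\eps\rceil$ times completes the proof.
\end{proof}

\section{Proofs of Lemma~\ref{lem:bl} and Theorem~\ref{thm:cover}}\label{app:cover}
\begin{proof}[Proof of Lemma~\ref{lem:bl}]
Let $\delta=1/T$, and first take $n=1$. By continuity and homogeneity, we may assume $\varphi_t(\emptyset)=1$ and $s_t\triangleq\varphi_t(\{1\})>0$. Let $\nu_t=s_t/\sum_us_u$ and $D=\sum_t\nu_t\ln(\nu_t/\delta)$. The logarithm of the left-hand side is
\[
\ln\Big(\delta\sum_ts_t\Big)=\sum_t\nu_t\ln s_t-D.
\]
For the right-hand side, concavity of the logarithm gives
\[
\ln(1-\delta+\delta s_t^\kappa)\ge\kappa\nu_t\ln s_t-\nu_t\ln\frac{\nu_t}\delta-(1-\nu_t)\ln\frac{1-\nu_t}{1-\delta}.
\]
It therefore suffices to show that $D'\triangleq\sum_t(1-\nu_t)\ln\frac{1-\nu_t}{1-\delta}$ is at most $(\kappa-1)D$.

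From $\ln y\le y-1$ and $\sum_t(\nu_t-\delta)=0$, we get $D'\le\sum_t(\nu_t-\delta)^2/(1-\delta)\le2\sum_t(\nu_t-\delta)^2$. Next, the function
\[
\frac{y\ln y-y+1}{(y-1)^2}=\int_0^1\frac{1-u}{1+u(y-1)}\,du
\]
is decreasing in $y$, and is at least $(\ln T-1)/T$ at $y=T$. Applying this to $y_t=T\nu_t\le T$ gives
\[
D=\frac1T\sum_t(y_t\ln y_t-y_t+1)\ge(\ln T-1)\sum_t(\nu_t-\delta)^2,
\]
which proves the case $n=1$.

For larger $n$, fix the colors of $[n-1]$ and apply the case $n=1$ to the last element. This bounds the conditional expectation by $\prod_t\psi_t(B_t\setminus\{n\})$, where
\[
\psi_t(B)=\big((1-\delta)\varphi_t(B)^\kappa+\delta\,\varphi_t(B\cup\{n\})^\kappa\big)^{1/\kappa}.
\]
The induction hypothesis applied to the $\psi_t$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $S^*$ be optimal. We may assume $f(S^*)>0$, and scale so that $f(S^*)=1$. Let $\delta=1/T$. We follow the choice $c_{t,j}=g(S^*\cap B_{t,j})$, $c_t=g(S^*\cap B_t)$. For this choice all entries exist, and the recorded set $S$ has cost $b$. Say that $X$ \emph{covers} $p$ if it meets $C_p$.

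Given the rounds before $t$, the sets $X_{t,1},\dots,X_{t,J}$ are independent and identically distributed. Let $q_t(p)$ be the conditional probability that $X_{t,1}$ covers $p$, and let $\hat q_t(p)$ be the fraction of these $J$ sets that cover $p$. The set $X_{t,1}\cup(S^*\setminus B_{t,1})$ has cost $b$, so $f(X_{t,1})\le1$. Consequently,
\begin{equation}\label{eq:var}
\sum_pw_pq_t(p)\le1,\qquad\E\sum_pw_p\big(\hat q_t(p)-q_t(p)\big)^2\le\frac1J.
\end{equation}

\emph{Progress of the learning rounds.} Let
\[
\widehat V_t=\sum_pw_p\Big(1-\prod_{s\le t}(1-\hat q_s(p))\Big).
\]
This is the average of $f(X_{1,j_1}\cup\dots\cup X_{t,j_t})$ over $[J]^t$. Thus $h_t(S^*)\ge1-\widehat V_{t-1}$ and $\widehat V_t-\widehat V_{t-1}=\frac1J\sum_jh_t(X_{t,j})$. By Lemma~\ref{lem:block}, $\E[\widehat V_t-\widehat V_{t-1}]\ge\delta(1-\delta)(1-\E\widehat V_{t-1})$. Hence
\[
\E\widehat V_T\ge1-e^{-(1-\delta)}\ge1-1/e-1/T.
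\]

\emph{From frequencies to probabilities.} Let $V=\sum_pw_p(1-\prod_t(1-q_t(p)))$. For $y\in[0,1]^T$, write $1-\prod_t(1-y_t)=\sum_ty_t-\Gamma(y)$. Then
\[
0\le\partial_t\Gamma(y)=1-\prod_{s\ne t}(1-y_s)\le\min\Big\{1,\sum_sy_s\Big\}\le\Big(\sum_sy_s\Big)^{1/2}.
\]
Let $Q(p)=\sum_tq_t(p)$. Comparing the vector $q(p)$ with the coordinatewise minimum of $q(p)$ and $\hat q(p)$ gives
\[
\Gamma(q(p))-\Gamma(\hat q(p))\le\sqrt{Q(p)}\,\sum_t|q_t(p)-\hat q_t(p)|.
\]
The linear terms of $V$ and $\widehat V_T$ have equal expectations. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\E[\widehat V_T-V]\le\sum_t\E\sum_pw_p\sqrt{Q(p)}\,|q_t(p)-\hat q_t(p)|\le T\sqrt{T/J}=1/T.
\]

\emph{The final partition.} Condition on all learning rounds, and fix a point $p$. Let $\varphi_t(B)$ be the probability, over the random order of $B$, that $\textsc{Table}(B,h_t)[g(S^*\cap B)]$ does not cover $p$. Each $B_t$ is on its own a $\delta$-sample of $[n]$, so $\E\varphi_t(B_t)=1-q_t(p)$. The orders used in different blocks are independent, and $\varphi_t^\kappa\le\varphi_t$. Lemma~\ref{lem:bl} therefore gives
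\[
\PP[S\text{ does not cover }p]=\E\prod_t\varphi_t(B_t)\le\Big(\prod_t(1-q_t(p))\Big)^{1/\kappa}.
\]
Since $1-y^{1/\kappa}\ge(1-y)/\kappa$ on $[0,1]$, the conditional mean of $f(S)$ is at least $V/\kappa$. Altogether,
\[
\E f(S)\ge1-\frac1e-\frac2T-\frac2{\ln T-1}\ge1-\frac1e-\frac\eps2.
\]
As $f(S)\le1$, each run reaches $1-1/e-\eps$ with probability at least $\eps/2$. There are at most $W^{TJ+T}$ choices of costs, and evaluating $h_t$ takes at most $2J^T$ queries, which gives the running time.
\end{proof}

\section{Optimality of the factor and of the assumptions on $g$}\label{app:opt}
\paragraph{The factor}
Take $g(S)=|S|$. For coverage functions, any constant factor above $1-1/e$ is NP-hard to achieve \citep{feige1998}, which matches Theorem~\ref{thm:cover}.

For Theorems~\ref{thm:main} and~\ref{thm:tradeoff}, we check that the lower bound of \citet{nemhauser1978} persists with small marginal gains. Let $n=m^2$ and $b=m$, and fix $\beta\in(0,1/e)$. Define $u(s)=e^{-s}$ on $[0,\beta]$ and $u(s)=e^{-\beta}(1+\beta-s)$ on $[\beta,1]$. For a uniformly random set $R$ of size $m$, let
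\[
f_R(S)=\min\Big\{1-\beta,\ 1-e^{-|S\setminus R|/m}\,u\big(|S\cap R|/m\big)\Big\}.
\]
Since $u$ is non-negative, decreasing and convex, $f_R$ is a gain. Its marginals are at most $1/m$ and $f_R(R)=1-\beta$, so Theorem~\ref{thm:main} applies for large $m$.

We have $f_R(S)=\min\{1-\beta,1-e^{-|S|/m}\}$ unless $|S|<m\ln(1/\beta)$ and $|S\cap R|>\beta m$. For a fixed $S$, this exception has probability at most $2^{m\ln(1/\beta)}m^{-\beta m}$. With probability $1-o(1)$, an algorithm making $2^{o(m)}$ queries thus meets no exception among its queries or its output. An output of size $m$ then has value $1-1/e$, against an optimum of $1-\beta$, and $\beta$ is arbitrarily small.

\paragraph{The number of cost values}
With weights written in binary, finding any set of cost $b$ is the NP-hard Subset Sum problem. So the dependence on $W$ cannot be made polylogarithmic unless $\mathrm{NP}=\mathrm{RP}$.

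\paragraph{Curvature}
Let $c\in(0,1)$, let $n\ge4$ be even, and let $R$ be a hidden set of size $n/2$. The function $\rho_R(S)=\min\{|S|,n/2\}-\mathbb{I}\{S=R\}$ is the rank function of a matroid. Hence $g_R(S)=(1-c)|S|+c\,\rho_R(S)$ is monotone and submodular, has curvature $c$, and takes at most $n+2$ values. Only $R$ has the value $n/2-c$, and the value of any other set depends only on its size. If $\Psi$ is the indicator that the cost equals $n/2-c$, then \eqref{eq:goal} forces $S=R$ for every $\alpha$. This takes $\Omega\big(\binom n{n/2}\big)$ value queries. So for arbitrary $\Psi$, no positive bound on the curvature can replace the additive representation of the cost.

\end{document}
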